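# Affine-convex extrapolation on cones: the threshold 2 and its rigidity

Claude

*Autonomous unpublished manuscript*

## Abstract

The extrapolated alternating projection method for an affine subspace $A$ and a convex set $B$ lengthens each step by a factor $K\geq1$. We ask when this factor stays in the classical range $K\leq2$. If $B$ is an obtuse cone and $A\cap B$ is a nonempty proper subset of $A$ containing no half-line, we prove that $1/\inf K+1/\sup K\leq1$. Hence either $K$ exceeds 2 somewhere, or $K\equiv2$ and one step gives the exact projection onto $A\cap B$. We characterize the second case for positive semidefinite cones and, more generally, for the positive cones of noncommutative $L^2$ spaces. For these cones and finite-dimensional $A$, the feasible set is then the unit ball of a Jordan triple system. When $\dim A$ is bounded, this conclusion is stable uniformly in the size of the matrices.

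## 1 Introduction

Let $A$ be a closed affine subspace and let $B$ be a closed convex subset of a real Hilbert space $\mathcal H$. Throughout,

$$C=A\cap B\neq\varnothing,\qquad A\not\subset B,\qquad U=A-A,\tag{1.1}$$

and $P_S$ and $d_S$ denote the projector onto, and the distance to, a closed convex set $S$. To find a point in $C$, the extrapolated alternating projection method iterates the operator $E\colon A\to A$ which fixes $C$ pointwise and is given on $A\smallsetminus B$ by

$$Ex=x+K(x)(P_AP_Bx-x),\quad\text{where}\quad K(x)=\frac{\|P_Bx-x\|^2}{\|P_AP_Bx-x\|^2}.\tag{1.2}$$

This step goes back to Gubin, Polyak, and Raik [11] and to Pierra [16]. Bauschke, Combettes, and Kruk [6] built a general algorithm around it. On $A$, it coincides with the circumcentered-reflection step (see [8, Section 1.3]).

The case made for (1.2) in [6] is that $K$ can exceed 2, the upper limit for ordinary relaxation parameters. The constant factor 2 corresponds to the reflection-projection step $P_A(2P_B-\mathrm{Id})$, which was studied in [7] for *obtuse* cones, i.e., closed convex cones containing their dual. It is also shown in [6, Section 4.2] that $K$ is constant on $A\smallsetminus B$ when $B$ is a hyperplane, a halfspace, or a hyperslab, and that one step solves the problem in the case of a hyperplane. These observations suggest two questions. For which conic problems does $K$ never exceed 2? For which is $K$ constant?

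The objective of this paper is to show that, when $B$ is a self-dual cone and $C$ is bounded, both questions single out the same problems, and to identify them. Suppose, for instance, that $B$ is the cone of positive semidefinite matrices, and that $C$ is bounded and contains a positive definite matrix. Then each property holds if and only if

$$A=a+aW,\quad\text{where}\quad(\forall w\in W)\quad aw=wa,\quad w^3\in W,\quad\operatorname{tr}(a^2w)=0,\tag{1.3}$$

for some positive definite matrix $a$ and some vector space $W$ of symmetric matrices. In that case $C$ is an affine copy of the closure of a real bounded symmetric domain, such as a box, a Euclidean ball, or an operator norm ball. Equivalently, the best constant $\gamma$ in the error bound $d_C\leq\gamma d_B$ on $A$ is at least $\sqrt2$, with equality exactly for (1.3). Our statements concern the values of $K$ on the whole of $A\smallsetminus B$, not along an individual orbit.

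The closest earlier result known to us concerns two vector subspaces of $\mathbb R^N$: one step always suffices if and only if all nonzero principal angles are equal [8, Corollary 4.3] (see also [5, Remark 3.10]). Jordan structures are also known to arise from linear projections. Positive unital orthogonal projections on symmetric matrices correspond to Jordan subalgebras [14, Theorem 2.1], and ranges of contractive projections on complex C\*-algebras carry a Jordan triple product [10]. In our problem the spaces are real, and the main difficulty is to show that the weight $a$ commutes with $U$. Neither of these two results is used in the proofs.

In section 2, we relate $K$ to error bounds. Section 3 treats obtuse and self-dual cones. Section 4 contains the classification, the description of the feasible sets, and the stability theorem.

## 2 The range of the extrapolation parameter

Let $\underline K$ and $\overline K$ be the infimum and the supremum of $K$ over $A\smallsetminus B$. The first identity below is an instance of the known slope characterization of error bounds [3].

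**Proposition 2.1** *We have $\underline K\geq1$, and*

$$\overline K=\sup_{A\smallsetminus B}\frac{d_C^2}{d_B^2},\qquad\underline K=\inf_{A\smallsetminus B}\frac{d_C^2}{d_B^2}.\tag{2.1}$$

*Proof.* The convex function $f=d_B|_A$ is differentiable at every $x\in A\smallsetminus B$, with

$$\nabla f(x)=\frac{P_U(x-P_Bx)}{d_B(x)}=\frac{x-P_AP_Bx}{d_B(x)}.$$

Convexity gives $f(x)\leq\|\nabla f(x)\|d_C(x)$. Hence $1\leq K(x)=\|\nabla f(x)\|^{-2}\leq d_C^2(x)/d_B^2(x)$, which proves "$\leq$" in both identities.

Suppose that $\overline K<+\infty$ and let $0<\gamma<\overline K^{-1/2}$. Let $y$ minimize $f+\gamma\|\cdot-x\|$ over $A$. If $y\notin C$, then $\|\nabla f(y)\|\leq\gamma$, which is impossible. Thus $\gamma d_C(x)\leq\gamma\|y-x\|\leq f(x)$, and the first identity follows.

Finally, suppose that $f\leq\gamma d_C$ on $A$ for some $\gamma>0$, and set $g=\nabla f(x)$. For $t>0$,

$$f(x)+t\|g\|^2\leq f(x+tg)\leq\gamma\big(d_C(x)+t\|g\|\big).$$

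Letting $t\to+\infty$ yields $K(x)\geq\gamma^{-2}$, hence the second identity. $\square$

**Proposition 2.2** *For $k\geq1$, the following are equivalent.*

(i) *$K\equiv k$.*

(ii) *$d_C^2=kd_B^2$ on $A$.*

(iii) *$P_C=\mathrm{Id}+k(P_AP_B-\mathrm{Id})$ on $A$.*

*Moreover, if $A\smallsetminus B$ is connected, then $E(A)\subset C$ if and only if $K$ is constant.*

*Proof.* Proposition 2.1 gives (i)$\Leftrightarrow$(ii). The restrictions of $d_C^2/2$ and $d_B^2/2$ to $A$ vanish on $C$ and have gradients $\mathrm{Id}-P_C$ and $\mathrm{Id}-P_AP_B$. Hence (ii)$\Leftrightarrow$(iii). In particular, $E=P_C$ when $K$ is constant.

Conversely, suppose that $E(A)\subset C$ and let $x\in A\smallsetminus B$. The point $Ex=x-f(x)\nabla f(x)/\|\nabla f(x)\|^2$ is the projection of $x$ onto the set

$$\{y\in A\mid f(x)+\langle y-x\mid\nabla f(x)\rangle\leq0\},\tag{2.2}$$

which contains $C$. Thus $Ex=P_Cx$. Applying $z\mapsto z/\|z\|^2$ to $x-Ex=x-P_Cx$ gives $\nabla\log f(x)=\nabla\log d_C(x)$. By connectedness, $d_C/f$ is constant. $\square$

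## 3 Affine subspace and cone

From now on, $B$ is a closed convex cone, with dual cone $B^*=\{y\in\mathcal H\mid(\forall x\in B)\ \langle x\mid y\rangle\geq0\}$. The recession cone of $C$ is $U\cap B$. It reduces to $\{0\}$ exactly when $C$ contains no half-line, in particular when $C$ is bounded.

### 3.1 Obtuse cones

**Proposition 3.1** *Suppose that $\overline K<+\infty$. Then*

$$(\forall u\in U)\quad\underline K\,d_B^2(u)\leq d_{U\cap B}^2(u)\leq\overline K\,d_B^2(u).\tag{3.1}$$

*Proof.* Fix $y\in C$ and let $t\to+\infty$. Then $d_B(y+tu)/t=d_B(y/t+u)\to d_B(u)$. Moreover, $d_C(y+tu)/t=d_{C_t}(u)$, where the sets $C_t=(C-y)/t$ decrease to $U\cap B$. The points $P_{C_t}u$ are bounded and their weak cluster points lie in $U\cap B$, so $d_{C_t}(u)\to d_{U\cap B}(u)$. Now apply (2.1). $\square$

**Theorem 3.2** *Suppose that $B^*\subset B$ and $U\cap B=\{0\}$. Then*

(i) *$1/\underline K+1/\overline K\leq1$. In particular, $\overline K\geq2$.*

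(ii) *The following are equivalent: $K\leq2$; $K\equiv2$; $d_C\leq\sqrt2\,d_B$ on $A$; $P_A(2P_B-\mathrm{Id})=P_C$ on $A$.*

(iii) *If $\overline K<+\infty$, then $d_C^2(Ex)\leq\dfrac{\overline K-2}{\overline K-1}\,d_C^2(x)$ for every $x\in A$.*

*Proof.* (i): Since $\underline K\geq1$, we may assume that $\overline K<+\infty$. Let $u\in U$. By Moreau's decomposition, $P_Bu-u$ lies in $B^*\subset B$ and is orthogonal to $P_Bu$. Therefore $d_B^2(-u)\leq\|P_Bu\|^2=\|u\|^2-d_B^2(u)$, and (3.1) yields

$$d_B^2(-u)\leq(1-1/\overline K)\|u\|^2.\tag{3.2}$$

Now let $x\in A$. Since $P_Cx+B\subset B$, we have $d_B(x)\leq d_B(x-P_Cx)$. Taking $u=P_Cx-x$ in (3.2) gives $d_B^2(x)\leq(1-1/\overline K)d_C^2(x)$. The claim follows from (2.1).

(ii): By (i), $\overline K\leq2$ implies $\underline K\geq2$. The rest follows from Propositions 2.1 and 2.2.

(iii): Let $x\in A\smallsetminus B$. Since $Ex$ is the projection of $x$ onto (2.2),

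$$\|Ex-P_Cx\|^2\leq d_C^2(x)-\|Ex-x\|^2=d_C^2(x)-K(x)d_B^2(x)\leq(1-\underline K/\overline K)\,d_C^2(x).$$

By (i), $\underline K/\overline K\geq1/(\overline K-1)$. $\square$

**Remark 3.3**

(i) Let $B=[0,+\infty[^2$ and $A=\{(t,1-ct)\mid t\in\mathbb R\}$, where $c>0$. Then $K$ takes the two values $1+c^2$ and $1+c^{-2}$. Thus Theorem 3.2(i) is sharp for every finite $\overline K\geq2$. The choice $A=\mathcal H$ shows that the hypothesis $U\cap B=\{0\}$ cannot be dropped.

(ii) As noted in [6, Section 4.3], the convergence theory of that paper may fail to cover the reflection-projection method when $\underline K=1$. Under the hypotheses of Theorem 3.2, this cannot happen if $\overline K<+\infty$.

(iii) Linear rates under an error bound are known for general convex sets [2]. The vanishing of the rate at $\overline K=2$ is particular to the present setting: it fails for pairs of subspaces [8, Theorem 1.1].

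### 3.2 Self-dual cones

In this subsection, $B=B^*$. Every $x\in\mathcal H$ has a unique Moreau decomposition $x=x_+-x_-$ with $x_\pm\in B$ and $x_+\perp x_-$. We have $x_+=P_Bx$ and $d_B(x)=\|x_-\|$. Set $|x|=x_++x_-$. The maps $x\mapsto x_\pm$ and $x\mapsto|x|$ are nonexpansive. We also set

$$a=P_A0\in U^\perp,\qquad D=C-a\subset U,\qquad(\forall u\in U)\quad\sigma(u)=\sup_{v\in D}\langle u\mid v\rangle.\tag{3.3}$$

We say that $u\in U$ is *matched* with $v\in D$ if $\langle u\mid v\rangle=\sigma(u)$.

**Proposition 3.4** *Suppose that $K\equiv k$. Then $k=2$ if $U\cap B=\{0\}$, and $k=1$ otherwise.*

*Proof.* By (3.1), $d_{U\cap B}^2(u)=k\|u_-\|^2$ on $U$, and $U\neq\{0\}$ by (1.1). If $U\cap B=\{0\}$, adding the identities for $u$ and $-u$ gives $2\|u\|^2=k\|u\|^2$. If $0\neq u\in U\cap B$, then $k\|u\|^2=d_{U\cap B}^2(-u)\leq\|u\|^2$. $\square$

**Theorem 3.5** *We have $K\equiv2$ if and only if*

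$$(\forall u\in U)\quad|u|\perp U\quad\text{and}\quad\sigma(u)=\langle a\mid|u|\rangle.\tag{3.4}$$

*In this case, the following hold.*

(i) *$D$ is bounded, $D=-D$, and $a\in B$.*

(ii) *If $u$ is matched with $v$, then $\langle a-v\mid u_+\rangle=\langle a+v\mid u_-\rangle=0$.*

(iii) *$P_Dx=(|a+x|-|a-x|)/2$ for every $x\in U$.*

*Proof.* The first condition in (3.4) implies that, for all $u$ and $v$ in $U$,

$$2\|u_\pm\|^2=\|u\|^2,\qquad2\langle a+v\mid u_-\rangle=\langle a\mid|u|\rangle-\langle u\mid v\rangle=2\langle a-v\mid u_+\rangle.\tag{3.5}$$

Suppose that $K\equiv2$. Propositions 3.4 and 3.1 give $2d_B^2=\|\cdot\|^2$ on $U$. Differentiating yields $-2P_Uu_-=u$, that is, $P_U|u|=0$. Hence (3.5) holds, and $\sigma(u)\leq\langle a\mid|u|\rangle\leq\|a\|\|u\|$. Thus $D$ is bounded and every $u\in U$ is matched with some $v\in D$. Set $y=a+v$. Then $P_C(y+u)=y$, so $d_B(y+u)=\|u\|/\sqrt2=\|u_-\|$. This distance is attained at $y+u_+\in B$. Consequently $y+u_+\perp u_-$, and (3.5) gives $\sigma(u)=\langle a\mid|u|\rangle$.

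Conversely, suppose that (3.4) holds. Then $\sigma$ is even and bounded on the unit ball, which gives (i), and (3.5) gives (ii). Let $x\in U$, $v=P_Dx$, and $u=x-v$. Since $u$ is matched with $v$,

$$a+x=(a+v+u_+)-u_-\quad\text{and}\quad a-x=(a-v+u_-)-u_+$$

are Moreau decompositions. This proves (iii). It also gives $2d_B^2(a+x)=\|u\|^2=d_C^2(a+x)$, so $K\equiv2$. $\square$

For arbitrary self-dual cones, boundedness and central symmetry are the only restrictions on the shape of $C$. The extension argument below is that of [4].

**Proposition 3.6** *Let $D=-D$ be a nonempty bounded closed convex subset of a Hilbert space $U\neq\{0\}$. Then there are a self-dual cone $B\subset U\oplus\mathbb R^2$ and a point $a\in\mathbb R^2$ such that $A=a+U$ satisfies $C=a+D$ and $K\equiv2$.*

*Proof.* Let $\sigma$ be the support function of $D$, take $R>2\sup_{v\in D}\|v\|$, and set $a=(R,0)$. For unit vectors $u\in U$, set $\phi(u)=\arcsin(\sigma(u)/R)$ and $m(u)=(\sin\phi(u),\cos\phi(u))$. The function $\phi$ is even and nonexpansive. Hence $|\phi(u)-\phi(u')|\leq\arccos|\langle u\mid u'\rangle|$, and so $\langle m(u)\mid m(u')\rangle\geq|\langle u\mid u'\rangle|$. Moreover,

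$$(\forall v\in U)\quad\langle m(u)-u\mid a+v\rangle=\sigma(u)-\langle u\mid v\rangle.\tag{3.6}$$

It follows that any two points of $(a+D)\cup\{m(u)\pm u\mid\|u\|=1\}$ have a nonnegative scalar product. By Zorn's lemma, this set lies in a maximal set $B$ with the same property, and maximality means that $B=B^*$. By (3.6), $A\cap B=a+D$. For unit vectors $u$, we have $u_\pm=(m(u)\pm u)/2$. Hence $|u|=m(u)$ and (3.4) holds. $\square$

## 4 Positive semidefinite cones

### 4.1 Setting

Let $\mathcal M$ be a von Neumann algebra with norm $\|\cdot\|_\infty$. In this section, $\mathcal H$ is the self-adjoint part of the Haagerup space $L^2(\mathcal M)$, with $\langle x\mid y\rangle=\operatorname{tr}(xy)$, and $B$ is its positive cone. This covers the nonnegative orthant, nonnegative square-integrable functions, positive semidefinite Hermitian matrices, and positive Hilbert–Schmidt operators. Real symmetric matrices are covered as well, since they form a $P_B$-invariant subspace.

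A reader interested only in semidefinite programming may take all operators to be matrices until section 4.4. For general $\mathcal M$, we use the following standard facts [18].

- The spaces $L^p(\mathcal M)$, $0<p\leq\infty$, lie in one \*-algebra of measurable operators. Hölder's inequality holds, the trace is cyclic, and $L^1(\mathcal M)^*=L^\infty(\mathcal M)=\mathcal M$.
- Commuting self-adjoint elements have commuting spectral projections. In particular, a product of commuting positive elements is positive.
- $B$ is self-dual, and $x_\pm$ and $|x|$ are given by the functional calculus. For $x,y\in B$, we have $x\perp y\Leftrightarrow xy=0$.
- The support projection $p$ of $x\in B$ lies in $\mathcal M$. The space $x\mathcal M$ is dense in $pL^2(\mathcal M)$, and $xy=0\Leftrightarrow py=0$. Moreover, $pL^2(\mathcal M)p$ identifies with $L^2(p\mathcal Mp)$.

**Proposition 4.1** *Let $u\in\mathcal H$, let $p_\pm$ be the supports of $u_\pm$, and set $p_0=1-p_+-p_-$. The following expansions hold in norm as $t\downarrow0$.*

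(i) *For every $x\in\mathcal H$, $\ |u+tx|+|u-tx|=2|u|+2t|p_0xp_0|+o(t)$.*

(ii) *If $b_\pm\in p_\pm L^2(\mathcal M)p_0$ and $x=b_++b_+^*-b_--b_-^*$, then $(u+tx)_\pm=u_\pm+t(b_\pm+b_\pm^*)+o(t)$.*

*Proof.* By nonexpansiveness, it suffices to treat dense sets of data. Write $[z,y]=zy-yz$. If $z=-z^*\in\mathcal M$, the map $y\mapsto e^{tz}ye^{-tz}$ preserves Moreau decompositions and equals $\mathrm{Id}+t[z,\cdot]+O(t^2)$ in operator norm.

(i): Consider the vectors $x=[z,u]+y_1+y_2+y_0$, where

$$z=-z^*\in\mathcal M,\qquad y_1=u_+^{1/2}c_1u_+^{1/2},\qquad y_2=u_-^{1/2}c_2u_-^{1/2},\qquad y_0\in p_0\mathcal Hp_0,$$

and $c_1,c_2\in\mathcal M$ are self-adjoint. They form a dense subspace. Indeed, a vector orthogonal to all of them commutes with $u$ and has zero compressions by $p_+$, $p_-$, and $p_0$, so it vanishes.

For such an $x$ and small real $t$,

$$u+tx=e^{tz}\big((u_++ty_1)-(u_--ty_2)+ty_0\big)e^{-tz}+O(t^2).$$

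The operators $u_++ty_1$, $u_--ty_2$, and $y_0$ have orthogonal supports, and the first two are positive. Hence

$$|u+tx|=|u|+t\big([z,|u|]+y_1-y_2\big)+|t|\,|y_0|+O(t^2).$$

Since $y_0=p_0xp_0$, the claim follows.

(ii): We may assume that $b_\pm=u_\pm c_\pm$, with $c_\pm\in p_\pm\mathcal Mp_0$. Set $z=(c_++c_-)^*-(c_++c_-)$. Then $[z,u_\pm]=b_\pm+b_\pm^*$ and $u+tx=e^{tz}ue^{-tz}+O(t^2)$, which gives the claim. $\square$

### 4.2 Classification

The following commutation property is the key step.

**Proposition 4.2** *Suppose that $K\equiv2$ and that $a$ has support 1. Let $u\in U$ be a point at which $\sigma$ is differentiable, and let $p_\pm$ be the supports of $u_\pm$. Then $p_+$ and $p_-$ commute with $a$, and $\nabla\sigma(u)=a(p_+-p_-)$.*

*Proof.* Every $x\in U$ is matched with some $y\in D$. For any such pair, Theorem 3.5(ii) gives

$$yx_+=ax_+,\qquad yx_-=-ax_-,\qquad\text{and hence}\qquad y|x|=ax.\tag{4.1}$$

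Thus $x_+ax_-=x_+yx_-=-x_+ax_-$, that is,

$$(\forall x\in U)\quad x_+ax_-=0.\tag{4.2}$$

Set $p_0=1-p_+-p_-$. For $x\in U$, differentiability gives $\sigma(u+tx)+\sigma(u-tx)-2\sigma(u)=o(t)$. By (3.4) and Proposition 4.1(i), $\langle a\mid|p_0xp_0|\rangle=0$. Since $a$ has support 1,

$$(\forall x\in U)\quad p_0xp_0=0.\tag{4.3}$$

The point $u$ is matched with $v=\nabla\sigma(u)$. By (4.1) and (4.2), $vp_\pm=\pm ap_\pm$ and $p_+ap_-=0$. Together with (4.3), this gives $v=e+w$, where

$$e=p_+ap_+-p_-ap_-,\qquad w=b_++b_+^*-b_--b_-^*,\qquad b_\pm=p_\pm ap_0.\tag{4.4}$$

It remains to show that $b_+=b_-=0$. We proceed in three steps.

*Step 1: $w\in U$.* Let $L=p_+\mathcal Hp_+\oplus p_-\mathcal Hp_-$. Take $z$ in $p_+Bp_+$ or in $-p_-Bp_-$, and set $n=P_Uz$. Every $y\in D$ satisfies $-a\leq y\leq a$, so

$$\langle n\mid y\rangle=\langle z\mid y\rangle\leq\langle|z|\mid a\rangle=\langle z\mid v\rangle=\langle n\mid v\rangle.$$

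Thus $n$, $u$, and $n+u$ are all matched with $v$. By (4.1), the vector

$$r=n_++u_+-(n+u)_+=n_-+u_--(n+u)_-$$

satisfies both $vr=ar$ and $vr=-ar$. Hence $r=0$, and therefore $n_++u_+\perp n_-+u_-$. It follows that $n_+p_-=n_-p_+=0$. Since $p_0n_+p_0=p_0n_-p_0$ by (4.3), we obtain

$$0=\langle n_+\mid n_-\rangle=\langle p_0n_+p_0\mid p_0n_-p_0\rangle=\|p_0n_\pm p_0\|^2.$$

So $n_\pm p_0=0$ and $n\in L$. As these vectors $z$ span $L$, we have $P_U(L)\subset L$, and $P_U$ commutes with $P_L$. Hence $e=P_Lv\in U$ and $w=v-e\in U$.

*Step 2: $b_+^*b_+=b_-^*b_-$.* By (4.4), $w^2$ commutes with $p_0$, and hence so does $|w|$. Let $w$ be matched with $y\in D$. Then (4.1) and (4.3) yield

$$b_+^*b_+-b_-^*b_-=p_0awp_0=p_0y|w|p_0=p_0yp_0|w|=0.$$

*Step 3: $b_+b_-^*=0$.* Apply (4.2) to $x=u+tw$, and expand by means of Proposition 4.1(ii) and Hölder's inequality. The first-order term gives

$$(b_++b_+^*)au_-+u_+a(b_-+b_-^*)=0.$$

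Since $p_+ap_-=0$, this reads $cu_-+u_+c=0$, where $c=b_+b_-^*$. Therefore

$$c^*c\,u_-=-c^*u_+c\leq0.$$

The left-hand side is thus self-adjoint, so its two positive factors commute and it is positive. Hence $c^*u_+c=0$ and $c=p_+c=0$.

Steps 2 and 3 give $b_+b_+^*b_+=b_+b_-^*b_-=0$. Thus $b_+=0$, and then $b_-=0$ by Step 2. $\square$

We call a real vector space $W$ of self-adjoint elements of $\mathcal M$ *cubic* if $w^3\in W$ for every $w\in W$. We write $\operatorname{ball}W=\{w\in W\mid\|w\|_\infty\leq1\}$. By polarization, a cubic space satisfies

$$(\forall x\in W)(\forall z\in W)\quad T_xz:=x^2z+xzx+zx^2\in W.\tag{4.5}$$

It therefore contains all odd powers of its elements. If it is norm closed, it contains $g(w)$ for every $w\in W$ and every odd continuous $g\colon\mathbb R\to\mathbb R$. Let $\chi(t)=(|1+t|-|1-t|)/2$ be the projection of $t\in\mathbb R$ onto $[-1,1]$.

We can now state the main result.

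**Theorem 4.3** *We have $K\equiv2$ if and only if*

$$A=a+\overline{aW}+U_0,\tag{4.6}$$

*where $a\in B$ has support $q$ and*

(a) *$W\subset q\mathcal Mq$ is a weak\* closed cubic space such that $aw=wa$ and $\operatorname{tr}(a^2w)=0$ for every $w\in W$;*

(b) *$U_0$ is a closed subspace of $(1-q)\mathcal H(1-q)$ such that $\|u_+\|=\|u_-\|$ for every $u\in U_0$.*

*In this case, $a=P_A0$, $C=a+a\operatorname{ball}W$, and $P_C(a+aw+u_0)=a+a\chi(w)$ for all $w\in W$ and $u_0\in U_0$.*

*Proof.* We repeatedly use the identity $(aw)_\pm=aw_\pm$, valid for self-adjoint $w\in\mathcal M$ commuting with $a\in B$.

Suppose that $K\equiv2$ and adopt the notation (3.3). Set $U_1=\overline{\operatorname{span}}\,D$ and $U_0=U\cap D^\perp$. Every $v\in D$ satisfies $0\leq a+v\leq2a$, so $U_1\subset q\mathcal Hq$. Every $u\in U_0$ satisfies $\langle a\mid|u|\rangle=\sigma(u)=0$, so $qu=0$. Together with (3.5), this proves (b).

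If $U_1=\{0\}$, take $W=\{0\}$. Otherwise, $a+U_1$ satisfies (3.4) in $L^2(q\mathcal Mq)$, with the same $a$ and $D$. We may therefore assume that $q=1$ and $U=U_1$. Define

$$W=\{w\in\mathcal M\mid w=w^*,\ aw=wa\in U\}.$$

The maps $w\mapsto aw$ and $w\mapsto wa$ are weak\*-to-weak continuous. Hence $W$ is weak\* closed and $a\operatorname{ball}W$ is a weakly compact convex subset of $D$. By Proposition 4.2, the support functions of these two sets agree wherever $\sigma$ is differentiable. A continuous convex function on a Hilbert space is differentiable on a dense set [15]. Thus $D=a\operatorname{ball}W$ and $U=\overline{aW}$.

Let $w\in W$. Then $\operatorname{tr}(a^2w)=\langle a\mid aw\rangle=0$. By Theorem 3.5(iii), $a\chi(w)=P_D(aw)\in U$, so $\chi(w)\in W$. On any compact interval, $t\mapsto t^3$ is a uniform limit of linear combinations of the functions $t\mapsto\chi(\lambda t)$, $\lambda>0$. Hence $w^3\in W$, and (a) holds.

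Conversely, assume (4.6), (a), and (b). Then $U=\overline{aW}\oplus U_0$ is orthogonal to $a$, so $a=P_A0$. For $u=aw+u_0$, since $w|w|\in W$,

$$\|u_+\|^2-\|u_-\|^2=\operatorname{tr}(a^2w|w|)=0.$$

By continuity, $2\|u_-\|^2=\|u\|^2$ on $U$. In particular, $U\cap B=\{0\}$.

Let $x=a+aw+u_0$ and $y=a+a\chi(w)\in C$. The scalar identity $(1+t)_-=(t-\chi(t))_-$ gives $x_-=(x-y)_-$. Hence

$$d_C^2(x)\leq\|x-y\|^2=2\|x_-\|^2=2d_B^2(x).\tag{4.7}$$

Such points $x$ are dense in $A$, so Theorem 3.2(ii) yields $K\equiv2$. Equality then holds in (4.7), and $P_Cx=y$. Thus $P_C$ maps a dense subset of $A$ into the closed set $a+a\operatorname{ball}W\subset C$, which must therefore equal $C$. $\square$

The summand $U_0$ has no effect on $C$, and it vanishes under strict feasibility. For matrices, we obtain the following statement.

**Corollary 4.4** *Let $B$ be the cone of real positive semidefinite $N\times N$ matrices. Suppose that $C$ is bounded and contains a positive definite matrix. Then the following are equivalent.*

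(i) *$K\leq2$ on $A\smallsetminus B$.*

(ii) *$K$ is constant on $A\smallsetminus B$.*

(iii) *$P_A(2P_Bx-x)=P_Cx$ for every $x\in A$.*

(iv) *$A$ has the form (1.3), with $a$ positive definite.*

*If $\dim A\geq2$, they are also equivalent to*

(v) *$Ex\in C$ for every $x\in A$.*

*Proof.* By Theorem 3.2 and Proposition 3.4, each of (i)–(iii) is equivalent to $K\equiv2$. In that case every $y\in C$ satisfies $y\leq2a$, so $a$ is positive definite. The equivalence with (iv) now follows from Theorem 4.3. If $\dim A\geq2$, the complement in $A$ of the bounded convex set $C$ is connected, and Proposition 2.2 applies. $\square$

### 4.3 The shape of the feasible set

A cubic space $W$ is a *Jordan triple system* if $xzx\in W$ for all $x,z\in W$.

**Definition 4.5** *A triple ball is a set congruent to $a\operatorname{ball}W$, where $W$ is a finite-dimensional Jordan triple system in some von Neumann algebra $\mathcal M$, and $a\in L^2(\mathcal M)$ is positive, has support 1, and commutes with $W$.*

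The open unit ball of such a space $W$ is a real bounded symmetric domain [13]. Orthogonal products of triple balls are triple balls, by taking direct sums. For examples, let $a$ be a positive multiple of the identity and let

$$W=\left\{\begin{pmatrix}0&X\\X^*&0\end{pmatrix}\ \middle|\ X\in\mathcal X\right\},\tag{4.8}$$

where $\mathcal X$ consists of all rectangular, symmetric, or skew-symmetric matrices of a given size. This yields operator norm balls and, when $X$ has one column, Euclidean balls.

A cubic space need not be a Jordan triple system, as the matrices

$$\begin{pmatrix}0&\xi\\\xi^{\mathsf T}&0\end{pmatrix}\oplus\begin{pmatrix}\xi_1&\xi_2\\\xi_2&-\xi_1\end{pmatrix},\qquad\xi\in\mathbb R^2,$$

show. A similar gap between cubes and triple products is known for real isometries [9]. The next result confines the gap to summands of a simple kind. Its proof adapts the Peirce decomposition [13].

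**Proposition 4.6** *Every finite-dimensional cubic space $W$ is a direct sum of mutually annihilating cubic spaces, each of which either is a Jordan triple system or satisfies $w^3=\|w\|_\infty^2w$ identically.*

*Proof.* We argue by induction on $\dim W$, and assume that $W\neq\{0\}$. By polarization, $W$ contains the sum $S(x,y,z)$ of the six ordered products of any $x,y,z\in W$.

A *tripotent* is a nonzero $e\in W$ with $e^3=e$. A *frame* is a family of mutually annihilating tripotents which cannot be enlarged, either by adjoining a tripotent or by splitting a member into two. The odd powers of any $x\in W$ are linearly dependent. So $x$ has finite spectrum and is a linear combination of mutually annihilating tripotents. Such families are linearly independent, and hence every $x\in W$ lies in the span of a frame.

Fix a frame $(e_1,\ldots,e_r)$, and set $p_i=e_i^2$ and $p_0=1-\sum_{i=1}^rp_i$. The commuting maps $T_{e_i}$ of (4.5) preserve $W$. Their joint eigenspaces among self-adjoint elements are as follows, where $i\neq j$ are in $\{1,\ldots,r\}$ and $\widehat z=p_izp_i$.

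| Elements $z$ | Nonzero eigenvalues | Intersection with $W$ |
|---|---|---|
| $z=\widehat z=e_ize_i$ | 3 for $T_{e_i}$ | $Z_i$ |
| $z=\widehat z+p_izp_0+p_0zp_i$, with $e_i\widehat ze_i=-\widehat z$ | 1 for $T_{e_i}$ | $X_i$ |
| $z=p_izp_j+p_jzp_i$ | 1 for $T_{e_i}$ and $T_{e_j}$ | $Y_{ij}$ |
| $z=p_0zp_0$ | none | $\{0\}$ |

The last intersection is trivial because no tripotent can be adjoined to the frame. Moreover, $Z_i=\mathbb Re_i$. Indeed, if $z\in Z_i$ and $t$ is large, then $z+te_i=e_ic$, where $c=e_iz+tp_i\geq p_i$ commutes with $e_i$. The spectral decomposition of $z+te_i$ splits $e_i$ unless $c$ is a multiple of $p_i$. Thus

$$W=\bigoplus_i\mathbb Re_i\oplus\bigoplus_iX_i\oplus\bigoplus_{i<j}Y_{ij}.\tag{4.9}$$

Call $i$ *isolated* if $Y_{ij}=\{0\}$ for all $j\neq i$. There are three cases.

*Case 1: no frame has an isolated index.* Fix a frame and an index $i$, and choose $j$ with $Y_{ij}\neq\{0\}$. The map $y\mapsto S(e_i,e_j,y)=e_iye_j+e_jye_i$ is an involution of $Y_{ij}$. Take an eigenvector $y=\eta+\eta^*$, where $\eta=p_iyp_j$ and $\|\eta\|_\infty=1$. Then $e_i\eta e_j=\pm\eta$, so $\eta\eta^*$ commutes with $e_i$. The $Z_i$-component of

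$$T_ye_i=2e_i\eta\eta^*+\eta^*e_i\eta$$

is its first term, whence $\eta\eta^*=p_i$. For $z\in X_i$, we then have $T_yz=z+\widehat z+\eta^*\widehat z\eta$, whose $X_i$-component is $z+\widehat z$. Hence $\widehat z\in W$.

Now let $x=\sum_i\xi_ie_i$. For $z\in X_i$ and $y\in Y_{ij}$,

$$xe_ix=\xi_i^2e_i,\qquad xzx=-\xi_i^2\widehat z,\qquad xyx=\xi_i\xi_jS(e_i,e_j,y).$$

By (4.9), $xWx\subset W$. Since the frame was arbitrary, $W$ is a Jordan triple system.

*Case 2: some frame with $r\geq2$ has an isolated index, say 1.* Let $W'=\mathbb Re_1\oplus X_1$ and let $W''$ be the sum of the other terms in (4.9). For $z\in X_1$ and $x\in X_j$, $j\geq2$, we have $zx=p_1zxp_j$ and

$$zxe_j+e_jxz=S(z,x,e_j)\in Y_{1j}=\{0\}.$$

Hence $zx=0$. All other products between terms of $W'$ and of $W''$ vanish because their supports are orthogonal. So $W'W''=\{0\}$. Since only $0\in W$ annihilates the whole frame, it follows that

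$$W'=\{z\in W\mid ze_2=\cdots=ze_r=0\}\quad\text{and}\quad W''=\{z\in W\mid ze_1=0\}.$$

Both spaces are thus cubic, and the induction hypothesis applies to them.

*Case 3: some frame consists of one tripotent $e$.* Then $T_e|_W$ has the simple eigenvalue 3, and its other eigenvalues equal 1. Let $w\in W$ be close to $e$ and write $w=\sum_i\xi_if_i$ in a frame. The $f_i$ are independent eigenvectors of $T_w|_W$ with eigenvalues $3\xi_i^2$. Each $|\xi_i|$ is zero or lies in the spectrum of $|w|$, so $3\xi_i^2$ is close to 0 or 3. By continuity of the eigenvalues of $T_w|_W$, this frame has only one member. The polynomial identity $w\wedge w^3=0$ therefore holds near $e$, and hence on $W$. Since $w$ is self-adjoint, it gives $w^3=\|w\|_\infty^2w$. $\square$

**Theorem 4.7** *If $\dim A<+\infty$ and $K\equiv2$, then $C$ is a triple ball. Conversely, every triple ball is congruent to such a set $C$, for a suitable $\mathcal M$.*

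*Proof.* By Theorem 4.3, $C-a=a\operatorname{ball}W$, where $W$ is cubic and finite-dimensional. The case $W=\{0\}$ is trivial; otherwise we work in $q\mathcal Mq$. If $w,w'\in W$ and $ww'=0$, then $aw\perp aw'$ and $\|w+w'\|_\infty=\max\{\|w\|_\infty,\|w'\|_\infty\}$. Proposition 4.6 therefore decomposes $C-a$ as an orthogonal product.

It remains to treat a summand on which $w^3=\|w\|_\infty^2w$. Endow it with the Euclidean norm $w\mapsto\|aw\|$. The even function

$$w\mapsto\operatorname{tr}(a^2w^4)=\|w\|_\infty^2\|aw\|^2$$

has the radial gradient $4w^3$, so it is constant on spheres. Thus $\|w\|_\infty$ is proportional to $\|aw\|$, and the corresponding factor is a Euclidean ball.

Conversely, given $a$ and $W$ as in Definition 4.5, with $W\neq\{0\}$, apply Theorem 4.3 in $\mathcal M\oplus\mathcal M$ to $(a,a)/\sqrt2$ and $\{(w,-w)\mid w\in W\}$. A single point is obtained from $A=\mathbb R(1,-1)\subset\mathbb R^2$. $\square$

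**Remark 4.8**

(i) If $B$ is the nonnegative orthant of $\mathbb R^N$, then $\mathcal M$ is commutative and the spaces $X_i$ and $Y_{ij}$ vanish. Hence, whenever $C$ is bounded and is not a (possibly degenerate) rectangular box, $K$ exceeds 2 somewhere.

(ii) If $\dim W=2$, a frame has one or two members, so the two-dimensional triple balls are the discs and the rectangles. A noncircular ellipse thus forces $\overline K>2$ in every isometric semidefinite representation. By Proposition 3.6, it does admit $K\equiv2$ for some other self-dual cone.

### 4.4 Stability

Because Theorem 4.7 holds for every von Neumann algebra, a compactness argument gives a stability statement that does not depend on the size of the matrices. The argument provides no explicit value of $\delta$.

**Theorem 4.9** *For every integer $n\geq1$ and every $\varepsilon>0$, there exists $\delta>0$, independent of $\mathcal M$, with the following property. If $\dim A\leq n$, $C$ is bounded, and $\overline K\leq2+\delta$, then $C$ is within Hausdorff distance $\varepsilon\,d_C(0)$ of a triple ball contained in $A$.*

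*Proof.* Suppose not. Then there are counterexamples $(\mathcal M_j,A_j)_{j\in\mathbb N}$ with a common dimension $m=\dim A_j$ and with $4\geq\overline K_j\to2$. By Theorem 3.2(i), $\underline K_j\to2$.

Let $c_j=P_{C_j}0$. If $c_j=0$, then $C_j$ is a bounded cone, hence a single point, which is a triple ball. So $c_j\neq0$, and by scaling we may assume that $\|c_j\|=1$. If $y$ is a point of $C_j$ farthest from $c_j$, then (2.1) gives

$$\|y-c_j\|=d_{C_j}(2y-c_j)\leq2d_{B_j}(2y-c_j)\leq2\|c_j\|=2.$$

Write $C_j=c_j+V_jD_j$, where $V_j\colon\mathbb R^m\to U_j$ is a linear isometry. Along a subsequence, the uniformly bounded sets $D_j$ converge in the Hausdorff metric to a compact convex set $Q\subset\mathbb R^m$.

We now use [1, Theorem 3.18], which extends [17]: the Hilbert space ultraproduct of a sequence of standard forms, equipped with the ultraproducts of their conjugations and cones, is a standard form of a von Neumann algebra $\mathcal M$. By uniqueness of the standard form [12, 18], the ultraproduct $(\mathcal H,B)$ of the pairs $(\mathcal H_j,B_j)$ along a free ultrafilter $\omega$ is thus of the type considered in section 4.1. Moreau decompositions in $\mathcal H$ are computed termwise.

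Set $c=(c_j)_\omega$ and $V\xi=(V_j\xi)_\omega$. Then $V$ is a linear isometry and, by (2.1),

$$(\forall\xi\in\mathbb R^m)\quad2d_B^2(c+V\xi)=\lim_\omega2d_{B_j}^2(c_j+V_j\xi)=\lim_\omega d_{D_j}^2(\xi)=d_Q^2(\xi).$$

Hence $A=c+V\mathbb R^m$ meets $B$ in $c+VQ$, and Proposition 2.2 shows that $K\equiv2$ for this pair. By Theorem 4.7, $Q$ is a triple ball. For large $j$, the triple ball $c_j+V_jQ\subset A_j$ is within Hausdorff distance $\varepsilon$ of $C_j$, which is a contradiction. $\square$

## References

[1] H. Ando and U. Haagerup, *Ultraproducts of von Neumann algebras*, J. Funct. Anal., 266 (2014), pp. 6842–6913.

[2] R. Arefidamghani, R. Behling, Y. Bello-Cruz, A. N. Iusem, and L.-R. Santos, *The circumcentered-reflection method achieves better rates than alternating projections*, Comput. Optim. Appl., 79 (2021), pp. 507–530.

[3] D. Azé and J.-N. Corvellec, *Characterizations of error bounds for lower semicontinuous functions on metric spaces*, ESAIM Control Optim. Calc. Var., 10 (2004), pp. 409–425.

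[4] G. P. Barker and J. Foran, *Self-dual cones in Euclidean spaces*, Linear Algebra Appl., 13 (1976), pp. 147–155.

[5] H. H. Bauschke, J. Y. Bello Cruz, T. T. A. Nghia, H. M. Phan, and X. Wang, *Optimal rates of linear convergence of relaxed alternating projections and generalized Douglas–Rachford methods for two subspaces*, Numer. Algorithms, 73 (2016), pp. 33–76.

[6] H. H. Bauschke, P. L. Combettes, and S. G. Kruk, *Extrapolation algorithm for affine-convex feasibility problems*, Numer. Algorithms, 41 (2006), pp. 239–274.

[7] H. H. Bauschke and S. G. Kruk, *Reflection-projection method for convex feasibility problems with an obtuse cone*, J. Optim. Theory Appl., 120 (2004), pp. 503–531.

[8] Y. Bello-Cruz, *On the sharp linear convergence rate of the circumcentered–reflection method on subspaces*, arXiv:2606.07888, 2026.

[9] T. Dang, *Real isometries between JB\*-triples*, Proc. Amer. Math. Soc., 114 (1992), pp. 971–980.

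[10] Y. Friedman and B. Russo, *Solution of the contractive projection problem*, J. Funct. Anal., 60 (1985), pp. 56–79.

[11] L. G. Gubin, B. T. Polyak, and E. V. Raik, *The method of projections for finding the common point of convex sets*, USSR Comput. Math. Math. Phys., 7 (1967), pp. 1–24.

[12] U. Haagerup, *The standard form of von Neumann algebras*, Math. Scand., 37 (1975), pp. 271–283.

[13] O. Loos, *Bounded Symmetric Domains and Jordan Pairs*, Lecture Notes, University of California, Irvine, 1977.

[14] F. Permenter and P. A. Parrilo, *Dimension reduction for semidefinite programs via Jordan algebras*, Math. Programming, 181 (2020), pp. 51–84.

[15] R. R. Phelps, *Convex Functions, Monotone Operators and Differentiability*, 2nd ed., Springer-Verlag, Berlin, 1993.

[16] G. Pierra, *Decomposition through formalization in a product space*, Math. Programming, 28 (1984), pp. 96–115.

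[17] Y. Raynaud, *On ultrapowers of non commutative $L_p$ spaces*, J. Operator Theory, 48 (2002), pp. 41–68.

[18] M. Terp, *$L^p$ Spaces Associated with von Neumann Algebras*, Notes, Mathematical Institute, University of Copenhagen, 1981.
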